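\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{thm}[prop]{Theorem}
\newtheorem{cor}[prop]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[prop]{Definition}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A sharp noise threshold for the best reply strategy\\ in discounted $N$-player games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when the Nash equilibria of short-sighted players are described by the best reply strategy (BRS). We consider $N$-player games with quadratic control cost, smooth Lipschitz running costs, noise level $0<\sigma\le1$ and an exponentially distributed planning horizon of mean $\tau$. Players observe all past positions and have no speed limit. The gradient of a player's cost in the position of any other player is at most $L/(N-1)$. If $\sigma^2/\tau\ge\kappa>L^2/2$ and $N$ is large, we prove that every closed-loop Nash equilibrium is within $O(\tau)$ of the BRS in $L^2$, uniformly in $N$ and without monotonicity. For convex radial pair potentials of Lipschitz constant $L$, the threshold is sharp. If $\sigma^2/\tau<L^2/2$ then, for every $N\ge2$, every bounded strategy profile coincides with an exact, history-dependent Nash equilibrium up to any given time, with probability arbitrarily close to one. In a linear example with fixed horizon and noise, the same threshold decides whether all $N$-player equilibria converge to the mean field game.
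\end{abstract}

\subsubsection*{Key words}
Best reply strategy, mean field games, closed-loop Nash equilibria, model predictive control, folk theorem

\subsubsection*{AMS subject classification}
Primary: 91A15, 91A16, 49N70; Secondary: 60H30.

\section{Introduction}

Mean field games (MFGs), introduced by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC}, describe large populations of agents who plan far ahead. The best reply strategy (BRS) of Degond, Liu and Ringhofer \cite{DLR1,DLR2} describes agents who simply move down the gradient of their present cost. Degond, Herty and Liu \cite{DHL} connected the two models through model predictive control, and Barker \cite{Barker} extended the connection to noisy dynamics. The outcome is the square in figure \ref{fig:square}, in which the planning horizon $\tau$ is sent to zero and the number of players $N$ to infinity.

\begin{figure}[h]
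\[
\begin{array}{ccc}
\boxed{\text{$N$-player game}} & \xrightarrow{\ \tau\to0\ } & \boxed{\text{$N$-player BRS}}\\[4pt]
\big\downarrow{\scriptstyle N\to\infty} & & \big\downarrow{\scriptstyle N\to\infty}\\[4pt]
\boxed{\text{MFG}} & \xrightarrow{\ \tau\to0\ } & \boxed{\text{mean field BRS}}
\end{array}
\]
\caption{The two routes from a finite game to the mean field BRS, after \cite{DHL,Barker}.}
\label{fig:square}
\end{figure}

The bottom arrow is now well understood for regular costs. Following Bertucci, Lasry and Lions \cite{BLL}, Bardi and Cardaliaguet \cite{BC} modelled the short horizon by a large discount rate and proved convergence. Rates and extensions can be found in \cite{GMR} and its references. These results begin with a continuum of players. The derivation of the top arrow in \cite{DHL,Barker} holds the controls constant over each planning window, so that players cannot react to one another within it. This leaves a basic question. Do the Nash equilibria of finitely many short-sighted players, who keep watching each other, resemble the BRS?

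We answer it for the discounted game with quadratic control cost, constant noise $0<\sigma\le1$ and smooth Lipschitz costs. Strategies may use the whole history of positions. Each strategy is bounded, but no common bound is imposed. Suppose that the gradient of a player's cost in any other player's position is at most $L/(N-1)$. The answer changes at
\[
\sigma^2=\tfrac12L^2\tau .
\]
When $\sigma^2/\tau$ stays a fixed amount above $L^2/2$ and $N$ is large, every equilibrium is within $O(\tau)$ of the BRS, uniformly in $N$ (Theorem \ref{thm:brs}). The limits $\tau\to0$ and $N\to\infty$ can then be taken together at any relative speed. Below the threshold, for costs given by a convex radial pair potential of Lipschitz constant $L$, any prescribed bounded behaviour on a finite time interval occurs in an exact equilibrium with probability close to one (Theorem \ref{thm:folk} and Corollary \ref{cor:pair}). This holds for every $N\ge2$, however short the horizon. The noise added in \cite{Barker} is therefore essential for the BRS to describe all equilibria. Our construction uses memory and unbounded costs. A two-player example shows that some condition on the noise is needed for stationary feedback strategies as well (Proposition \ref{prop:markov}).

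The results also bear on the left arrow. On a finite horizon, closed-loop equilibria are known to converge to MFG equilibria under monotonicity \cite{CDLL}, and to weak MFG equilibria for compact action sets and non-degenerate noise, even when strategies have memory \cite{Lacker}. Cardaliaguet and Rainer \cite{CR} showed that convergence fails for approximate equilibria of infinitely patient players; see \cite{TZ} for recent work on that ergodic setting. Here it fails for exact equilibria of players who discount the future, and in a linear example we find the exact discount rate at which failure begins (Corollary \ref{cor:linear}).

Several of our tools come from repeated games. We build equilibria by confining continuation costs to a bounded set, an idea of Abreu, Pearce and Stacchetti \cite{APS}. Moving these costs tangentially to the boundary is due to Fudenberg, Levine and Maskin \cite{FLM} and, in continuous time, to Sannikov \cite{Sannikov}; see also \cite{BF}. The fact that few players can be pivotal under independent noise goes back to \cite{FLP}, and we use it through orthogonal Girsanov densities as in \cite{Lacker}. Sugaya and Wolitzky \cite{SW} show that cooperation in large repeated games is governed by the ratio of information per player to the discount rate, which suggests the scale $\sigma^2\sim\tau$. To our knowledge the exact constant, and the jump from the BRS to arbitrary behaviour at that constant, are new. They come from an a priori estimate (Proposition \ref{prop:bound}) and a barrier that matches it (Lemma \ref{lem:barrier}).

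Section 2 sets up the game and derives the BRS above the threshold. Section 3 constructs equilibria for small noise. Section 4 applies both results to particular costs, and Section 5 lists what remains open. The Appendix proves that equilibria exist above the threshold.

\section{Short-sighted $N$-player games and the best reply strategy}

\subsection{An $N$-player game with a short horizon}

Fix $N\ge2$, $\sigma\in(0,1]$, $\tau>0$ and $x^0\in\R^{Nd}$. Let $X=(X_i)_i$ be the coordinate process on $C([0,\infty);\R^{Nd})$, with filtration $(\F_t)$. A \emph{strategy} is a bounded, progressively measurable process with values in $\R^d$. For a profile $u=(u_i)_i$ of strategies and bounded drifts $f_i$, Girsanov's theorem gives a unique law $\PP^u$ under which
\begin{equation}\label{eq:dyn}
dX_i=(f_i(X)+u_i)\,dt+\sigma\,dB_i,\qquad X(0)=x^0,
\end{equation}
with independent Brownian motions $B_i$. These laws are equivalent on each $\F_t$. We identify processes that agree almost surely on bounded time intervals.

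\begin{defn}
The cost of player $i$ is
\begin{equation}\label{eq:cost}
J_i(u)=\E^u\int_0^\infty e^{-t/\tau}\Big(\frac12|u_i|^2+\frac1\tau h_i(X)\Big)dt .
\end{equation}
A profile $u$ is a \emph{Nash equilibrium} if $J_i(u)\le J_i(u_i',u_{-i})$ for all $i$ and all strategies $u_i'$. The \emph{best reply strategy} is $\bar u_i=-D_{x_i}h_i(X)$.
\end{defn}

\begin{rmk}
This is the scaling of \cite{BC}. It is also the rescaled window cost of \cite{Barker}, with unit control weight, when the length of the window is an independent exponential variable of mean $\tau$. A cost paid at the end of such a window is simply added to $h_i$. Because the exponential law has no memory, a player who replans faces the same problem again.
\end{rmk}

Put $\mathbf d_i(x,y)=|x_i-y_i|+\frac1N\sum_l|x_l-y_l|$ and $P_{ij}=D_{x_j}h_i$, and let $\Delta$ be the Laplacian on $\R^{Nd}$. Throughout the paper we assume that $h_i\in C^2$ and that the following hold for some $K,L>0$.
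\begin{itemize}
\item[\textbf{A}] The functions $f_i$, $P_{ii}$ and $\Delta h_i$ are bounded by $K$ and $K$-Lipschitz for $\mathbf d_i$.
\item[\textbf{B}] For $j\ne i$, the function $(N-1)P_{ij}$ is bounded by $L$ and $K$-Lipschitz for $\mathbf d_i+\mathbf d_j$.
\end{itemize}

\subsection{Continuation costs}

In the proofs we measure time in units of the horizon, $s=t/\tau$, and keep the same letters for the rescaled processes. With
\[
\eps=\sigma/\sqrt\tau ,
\]
the dynamics become $dX_j=\tau\big((f_j+u_j)\,ds+\eps\,dB_j\big)$. We write
\[
v_i=u_i+P_{ii},\qquad g_i=\sum_{j\ne i}P_{ij}\cdot v_j
\]
for the departure of player $i$ from the BRS and for the effect of the other departures on that player. We also set
\[
r_i=\sum_jP_{ij}\cdot f_j-\frac12|P_{ii}|^2-\sum_{j\ne i}P_{ij}\cdot P_{jj}+\frac{\sigma^2}2\Delta h_i .
\]
By \textbf{A} and \textbf{B}, there is $R=R(K,L)$ such that $r_i$ is bounded by $R$ and $R$-Lipschitz for $\mathbf d_i$. The next lemma is the usual martingale description of equilibria, as in \cite{Sannikov}.

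\begin{lem}\label{lem:char}
For each profile $u$ there are unique bounded continuous adapted processes $W_i$, and $\R^d$-valued integrands $Z_{ij}$, such that under $\PP^u$
\begin{equation}\label{eq:W}
dW_i=\Big(W_i-\frac12|v_i|^2-g_i-r_i\Big)ds+\eps\sum_jZ_{ij}\cdot dB_j .
\end{equation}
We have $J_i(u)=h_i(x^0)+\tau W_i(0)$. The profile is a Nash equilibrium if and only if $Z_{ii}=-v_i$ for every $i$.
\end{lem}

\begin{proof}
A bounded solution must equal
\begin{equation}\label{eq:Wrep}
W_i(s)=\E^u\Big[\int_s^\infty e^{s-s'}\Big(\frac12|v_i|^2+g_i+r_i\Big)ds'\,\Big|\,\F_s\Big].
\end{equation}
This process does solve \eqref{eq:W}, because the martingale representation property is preserved by Girsanov's theorem. It\^o's formula for $e^{-s}h_i(X)$ gives the expression for $J_i$.

Let $u'$ differ from $u$ only in its $i$th component. Then $\eps\,dB_i=\eps\,dB_i'+(v_i'-v_i)\,ds$, where $B_i'$ is a Brownian motion under $\PP^{u'}$, while $g_i$ and $r_i$ are unchanged as functions of the path. On bounded intervals $Z$ and the density $d\PP^{u'}/d\PP^u$ are square integrable under $\PP^u$. We may therefore take the expectation of $d(e^{-s}W_i)$ under $\PP^{u'}$, which gives
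\[
J_i(u')-J_i(u)=\tau\lim_{S\to\infty}\E^{u'}\int_0^Se^{-s}\Big(\frac12|v_i'-v_i|^2+(v_i+Z_{ii})\cdot(v_i'-v_i)\Big)ds .
\]
This is non-negative if $Z_{ii}=-v_i$. Otherwise it is negative for $v_i'=v_i-(v_i+Z_{ii})\one_{\{|Z_{ii}|\le n\}}$ and large $n$.
\end{proof}

\subsection{A bound on the size of threats}

The expected future effort that player $i$ spends away from the BRS is
\begin{equation}\label{eq:A}
A_i(s)=\E^u\Big[\int_s^\infty e^{s-s'}\,\frac12|v_i|^2\,ds'\,\Big|\,\F_s\Big].
\end{equation}
Let $a=\max_i\sup_s\|A_i(s)\|_\infty$. This is finite for each profile. Above the threshold it has a bound that does not depend on the equilibrium or on $N$.

\begin{prop}\label{prop:bound}
Suppose that $\eps^2\ge\kappa>L^2/2$, and let $u$ be a profile with $|Z_{ii}|\ge|v_i|$ for all $i$. Then $a$ and all $|W_i|$ are bounded by a constant depending only on $K$, $L$ and $\kappa$.
\end{prop}

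\begin{proof}
By \eqref{eq:Wrep}, \textbf{B} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:WA}
|W_i-A_i|\le R+L\sqrt{2a},
\end{equation}
so it suffices to bound $a$. Let $M$ be the essential supremum of $W_i(s)$ over all $i$, $s$ and paths, and let $k$ be an index that realises it. Then $M\ge a-R-L\sqrt{2a}$. Put $\lambda=1/\kappa$, fix $\gamma\in(\lambda,2/L^2)$, and define
\[
Y=e^{\lambda(W_k-M)}\le1,\qquad V^2=\frac1{N-1}\sum_{j\ne k}|v_j|^2,\qquad
\Psi=\frac{\gamma a}{\lambda}Y-\frac1{N-1}\sum_{j\ne k}A_j .
\]
We have $\lambda\eps^2|Z_{kk}|^2\ge|v_k|^2$ and $|g_k|\le LV$, so the drift of $Y$ is at least $\lambda Y(W_k-R-LV)$. The drift of $A_j$ is $A_j-\frac12|v_j|^2$. Hence the drift of $\Psi$ is at least
\begin{equation}\label{eq:Psi}
\gamma aY(W_k-R-LV)+\frac12V^2-a\ \ge\ \gamma aY\Big(W_k-R-\frac{\gamma L^2}2a\Big)-a ,
\end{equation}
where we minimised over $V$ and used $Y^2\le Y$.

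Let $\delta=\frac12(\gamma/\lambda-1)>0$. On $\{\Psi>\delta a\}$ we have $Y>y_0:=\delta\lambda/\gamma$. There, the last bracket in \eqref{eq:Psi} is at least
\[
\Big(1-\frac{\gamma L^2}2\Big)a-L\sqrt{2a}-2R+\frac1\lambda\log y_0 .
\]
So there is $a_0=a_0(K,L,\kappa)>0$ such that, if $a\ge a_0$, the drift of $\Psi$ is at least $1$ on $\{\Psi>\delta a\}$.

Suppose that $a\ge a_0$. The process $F=((\Psi-\delta a)_+)^3$ is bounded, and its drift is at least $3((\Psi-\delta a)_+)^2\ge cF$ for some $c>0$. Thus $e^{-cs}F$ is a bounded non-negative submartingale that tends to zero, so $F=0$. This gives $\Psi\le\delta a$ at all times, and therefore
\[
Y\le(1+\delta)\frac\lambda\gamma=\frac12\Big(1+\frac\lambda\gamma\Big)<1 .
\]
This contradicts the choice of $M$ and $k$. Hence $a<a_0$.
\end{proof}

\subsection{Deriving the BRS, uniformly in $N$}

\begin{thm}\label{thm:brs}
Assume \textbf{A} and \textbf{B}, and let $\sigma^2/\tau\ge\kappa>L^2/2$. Then a Nash equilibrium exists. There are constants $C$ and $N_0$, depending only on $d$, $K$, $L$ and $\kappa$, such that if
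\begin{equation}\label{eq:N0}
N(\sigma^2/\tau)^3\ge N_0,
\end{equation}
then every Nash equilibrium satisfies, for all $i$ and $t\ge0$, almost surely,
\begin{equation}\label{eq:main}
\E^u\Big[\frac1\tau\int_t^\infty e^{(t-t')/\tau}\,\big|u_i+D_{x_i}h_i(X)\big|^2\,dt'\,\Big|\,\F_t\Big]\le C\tau^2 .
\end{equation}
If in addition all $P_{ij}$ and $r_i$ are constant, the left-hand side is zero.
\end{thm}

\begin{rmk}
Condition \eqref{eq:N0} holds for all $N\ge N_0/\kappa^3$. For fixed $\sigma$, it holds for all $N\ge2$ once $\tau$ is small.
\end{rmk}

\begin{proof}
Existence is proved in the Appendix. Let $u$ be an equilibrium. We must show that $a\le C\tau^2$, and Proposition \ref{prop:bound} gives $a\le C$. We may suppose that $a>0$. Let
\[
\bar a=\sup_s\Big\|\frac1N\sum_iA_i(s)\Big\|_\infty\le a .
\]
Fix a time and relabel it as $0$. All expectations and $L^p$ norms below are conditional on the past up to that time. Put
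\[
I_i=\int_0^\infty e^{-s}\,\frac12|v_i|^2\,ds,\qquad G_i=\int_0^\infty e^{-s}(g_i+r_i)\,ds,\qquad E_i=\int_0^\infty e^{-s}v_i\,ds .
\]

\emph{Step 1: a deviation that is hard to detect.} Let $\rho_i$ be the first time at which $\int_0^s|v_i|^2=2a$, possibly infinite. The density that corresponds to playing the BRS until $\rho_i$ is
\[
\Lambda_i=\exp\Big(-\frac1\eps\int_0^{\rho_i}v_i\cdot dB_i-\frac1{2\eps^2}\int_0^{\rho_i}|v_i|^2\,ds\Big).
\]
It has mean one, and
\begin{equation}\label{eq:Lambda}
\|\Lambda_i-1\|_2^2\le e^{2a/\eps^2}-1\le Ca/\eps^2 .
\end{equation}
The variables $\Lambda_i-1$ are mutually orthogonal, as they are integrals against independent Brownian motions.

By \eqref{eq:W}, $I_i+G_i=W_i(0)+\eps\sum_j\int_0^\infty e^{-s}Z_{ij}\cdot dB_j$. Since $Z_{ii}=-v_i$, It\^o's isometry gives
\[
\E\big[(\Lambda_i-1)(I_i+G_i)\big]=\E\Big[\Lambda_i\int_0^{\rho_i}e^{-s}|v_i|^2\,ds\Big].
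\]
Splitting $I_i$ at $\rho_i$, we obtain
\[
\E[(\Lambda_i-1)G_i]=A_i(0)+\E\Big[\Lambda_i\Big(\int_0^{\rho_i}e^{-s}\,\frac12|v_i|^2\,ds-e^{-\rho_i}A_i(\rho_i)\one_{\{\rho_i<\infty\}}\Big)\Big].
\]
On $\{\rho_i<\infty\}$ the last integral is at least $e^{-\rho_i}a$. Therefore
\begin{equation}\label{eq:pivot}
A_i(0)\le\E[(\Lambda_i-1)G_i].
\end{equation}

\emph{Step 2: freezing the positions.} We have
\[
\E I_j^2=2\,\E\int_0^\infty e^{-2s}A_j\,\frac12|v_j|^2\,ds\le2a^2 .
\]
The same bound holds from any later time, so $\|\int_n^{n+1}|v_j|\,ds\|_4\le C$ for all $n\ge0$. As $\eps^2\ge\kappa$, the dynamics give $\|X_j(s)-X_j(0)\|_4\le C\tau\eps(1+s)$. For $j\neq i$, by \textbf{B} and H\"older's inequality,
\[
\Big\|\int_0^\infty e^{-s}\big(P_{ij}(s)-P_{ij}(0)\big)\cdot v_j\,ds\Big\|_2
\le\Big(\int_0^\infty e^{-s}\|P_{ij}(s)-P_{ij}(0)\|_4^2\,ds\Big)^{1/2}\|2I_j\|_2^{1/2}\le\frac{C\tau\eps}{N-1}.
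\]
Together with the Lipschitz bound on $r_i$, this yields
\begin{equation}\label{eq:freeze}
\Big\|G_i-r_i(0)-\sum_{j\ne i}P_{ij}(0)\cdot E_j\Big\|_2\le C\tau\eps .
\end{equation}

\emph{Step 3: closing the estimate.} Combining \eqref{eq:Lambda}, \eqref{eq:pivot} and \eqref{eq:freeze},
\begin{equation}\label{eq:close}
A_i(0)\le\sum_{j\ne i}\E\big[(\Lambda_i-1)P_{ij}(0)\cdot E_j\big]+C\tau\sqrt a .
\end{equation}
We use this twice, noting that $\|E_j\|_2^2\le2A_j(0)$ and that the starting time was arbitrary. First, estimating each term separately gives $a\le C\sqrt a\,(\sqrt{\bar a}/\eps+\tau)$, so
\[
a\le C\big(\bar a/\eps^2+\tau^2\big).
\]
Second, we average \eqref{eq:close} over $i$ and exchange the sums. By orthogonality,
\[
\Big\|\sum_{i\ne j}(\Lambda_i-1)P_{ij}(0)\Big\|_2^2\le\frac{Ca}{\eps^2N},
\qquad\text{and hence}\qquad
\bar a\le C\Big(\frac a{\eps\sqrt N}+\tau\sqrt a\Big).
\]
The two bounds give $a\le C\big(a/(\eps^3\sqrt N)+\tau\sqrt a+\tau^2\big)$. For $N_0$ large, \eqref{eq:N0} allows us to absorb the first term, and $a\le C\tau^2$ follows. If $P_{ij}$ and $r_i$ are constant, the left-hand side of \eqref{eq:freeze} vanishes and the same argument gives $a=0$.
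\end{proof}

To pass to the mean field limit, write $m^N_t=\frac1N\sum_i\delta_{X_i(t)}$ and $m_{-i}=\frac1{N-1}\sum_{j\ne i}\delta_{x_j}$, and let $\mathcal W_1$ be the $1$-Wasserstein distance. We consider sequences of games of the following kind.
\begin{itemize}
\item[\textbf{M}] We have $N\to\infty$, $\sigma\to\sigma_0\ge0$ and $\mathcal W_1(m_0^N,m_0)\to0$. Moreover $f_i(x)=f(x_i,m_{-i})$ and $h_i(x)=h(x_i,m_{-i})$, where $f$ and $D_xh$ are bounded and Lipschitz for $|\cdot|+\mathcal W_1$. Assumptions \textbf{A} and \textbf{B} hold with fixed $K$ and $L$.
\end{itemize}
For a bounded Lipschitz field $b(t,x,m)$, let $m^b_t$ be the law of the McKean--Vlasov process with drift $f+b$, noise $\sigma_0$ and initial law $m_0$. It solves
\begin{equation}\label{eq:FP}
\partial_tm+D_x\cdot\big((f+b)\,m\big)=\frac{\sigma_0^2}2\Delta m .
\end{equation}
The mean field BRS is the case $b=-D_xh$. If the players use $u_i=b(t,X_i,m_{-i})$, the classical coupling argument \cite{Sznitman} gives $\E\,\mathcal W_1(m_t^N,m_t^b)\to0$ for every $t$.

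\begin{cor}\label{cor:mf}
Assume \textbf{M}, with $\tau\to0$ and $\liminf\sigma^2/\tau>L^2/2$. For every choice of Nash equilibria and every $t$, we have $\E\,\mathcal W_1(m_t^N,m_t)\to0$, where $m$ is the mean field BRS.
\end{cor}

\begin{proof}
Let $\bar X$ follow the $N$-player BRS with the same Brownian motions as $X$. Summing \eqref{eq:main} over intervals of length $\tau$ gives $\E\int_0^T|v_i|^2\,dt\le C_T\tau^2$. Gronwall's lemma and \textbf{A} then give $\max_i\E\sup_{t\le T}|X_i-\bar X_i|^2\le C_T\tau^2$. The empirical measure of $\bar X$ converges to $m$.
\end{proof}

\section{The breakdown of the BRS for small noise}

\subsection{Arbitrary behaviour in equilibrium}

Assumption \textbf{B} says that the other players, moving at unit speed, can raise the cost of player $i$ at rate at most $L$. We now assume that, up to a bounded error, they can keep raising it at a rate $\ell>0$.
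\begin{itemize}
\item[$\mathbf{C}_\ell$] There are continuous functions $H_i$ with $H_i-h_i$ bounded, bounded Borel maps $Q_{ij}:\R^{Nd}\to\R^d$ and a constant $K'$ such that, for all $i$, $x$ and $\hat x$,
\[
\sum_{j\ne i}|Q_{ij}(\hat x)|\ge\ell,\qquad
H_i(x)\ge H_i(\hat x)+\sum_jQ_{ij}(\hat x)\cdot(x_j-\hat x_j)-K'|x-\hat x|^2 .
\]
\end{itemize}
This holds with $H_i=h_i$ if $\sum_{j\ne i}|P_{ij}|\ge\ell$ everywhere. Allowing $H_i$ to have corners lets us treat costs with critical points.

\begin{thm}\label{thm:folk}
Assume \textbf{A}, \textbf{B} and $\mathbf C_\ell$, and let $N\ge2$ and $\sigma^2/\tau<\ell^2/2$. Let $b=(b_i)_i$ be any strategy profile, $T>0$ and $\eta\in(0,1)$. There are a Nash equilibrium $u$ and stopping times $\theta_i$ such that, for every $i$,
\[
u_i=b_i\ \text{ on }[0,\theta_i),\qquad \PP^u(\theta_i<T)\le\eta,\qquad
J_i(u)\le h_i(x^0)+C\Big(\tau+\sigma\sqrt{\tau\log(2/\eta)}\Big).
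\]
The constant $C$ depends only on $K$, $L$ and $\max_i\|b_i\|_\infty$. In particular, the total variation distance between $\PP^u$ and $\PP^b$ on $\F_T$ is at most $N\eta$.
\end{thm}

\begin{rmk}
Here is an informal account of the constant. Suppose that $W_k$ is at its largest value $M$. If the others move away at speed $V$, they lower $W_k$ at rate $\ell V-M$, and each pays $V^2/2$ per unit time. The least cost per unit of decrease is $2M/\ell^2$, at $V=2M/\ell$. The noise obliges them to produce a decrease of about $\eps^2$ before $W_k$ escapes from the level $M$. Each must therefore accept a cost of $2M\eps^2/\ell^2$. This can be enforced by a threat of the same size $M$ when $\eps^2<\ell^2/2$.
\end{rmk}

We will solve \eqref{eq:W} forwards in time. With $w_i=W_i-R-1$ and $c_i=R+1-r_i\ge1$, the equilibrium condition reads
\begin{equation}\label{eq:w}
dw_i=\Big(w_i+c_i-\frac12|v_i|^2-g_i\Big)ds+\eps\sum_jZ_{ij}\cdot dB_j,\qquad v_i=-Z_{ii}.
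\end{equation}
Here $\eps\,dB_j$ stands for $\tau^{-1}dX_j-(f_j-P_{jj}+v_j)\,ds$, so $w$ is computed from the observed path. By Lemma \ref{lem:char}, any bounded choice of $Z$ that keeps $w$ bounded defines a Nash equilibrium.

\subsection{A barrier for the continuation costs}

In this subsection all data, including $N$, $\sigma$ and $\tau$, are fixed. Since $\eps^2<\ell^2/2$, we can choose $\lambda>0$, then $\delta\in(0,\frac12)$, and then a large $\beta$, so that
\begin{equation}\label{eq:param}
\eps^2\lambda<1,\qquad\lambda\ell^2(1-2\delta)>2,\qquad
\eps^2\lambda(1+\beta\vartheta)<1-\vartheta,\quad\text{where }\vartheta=N\Big(\frac{1-2\delta}{1-\delta}\Big)^\beta .
\end{equation}
Let $\mu=1/(4\eps^2)$. For $y\in\R^N$ and $w\in(0,\infty)^N$ define
\[
S(y)=\frac1\mu\log\sum_ie^{\mu y_i},\qquad
\Gamma(w)=\frac1{\lambda\beta}\log\sum_iw_i^{-\beta},\qquad
\Phi(x,w)=S\Big(w-\frac{H(x)-h(x)}\tau\Big)+\Gamma(w).
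\]
With $\overline w=\max_iw_i$ and $\underline w=\min_iw_i$, we have
\begin{equation}\label{eq:Phi}
\Phi=\overline w-\frac1\lambda\log\underline w+O(1).
\end{equation}
So on each set $\{\Phi\le M\}$, the variable $w$ lies in a compact subset of $(0,\infty)^N$.

Given a base point $\hat x$, let $\hat H_i$ be the quadratic lower bound for $H_i$ in $\mathbf C_\ell$, and define $\hat\Phi$ by using $\hat H$ in place of $H$. Since $S$ is increasing, $\hat\Phi\ge\Phi$, with equality when $x=\hat x$. Put $y=w-(\hat H-h)/\tau$ and
\[
p_i=\frac{e^{\mu y_i}}{\sum_le^{\mu y_l}},\quad
\omega_i=\frac{w_i^{-\beta}}{\sum_lw_l^{-\beta}},\quad
q_i=\frac{\omega_i}{\lambda w_i},\quad
n_i=p_i-q_i,\quad
\pi_{ij}=D_{x_j}(\hat H_i-h_i).
\]
Then $n=D_w\hat\Phi$, and $\pi_{ij}=Q_{ij}-P_{ij}$ at $\hat x$. Both $p$ and $\omega$ are probability vectors, and the Hessian forms of $S$ and $\Gamma$ are
\[
S''[z]=\mu\Var_p(z),\qquad
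\Gamma''[z]=\frac1\lambda\Big(\sum_i\omega_i\frac{z_i^2}{w_i^2}+\beta\Var_\omega\Big(\frac zw\Big)\Big).
\]
When $z$ has entries in $\R^d$, we sum these forms over the $d$ components. Along \eqref{eq:w}, It\^o's formula gives
\[
d\hat\Phi=\D\,ds+\eps\sum_{i,j}(n_iZ_{ij}-p_i\pi_{ij})\cdot dB_j ,
\]
where
\begin{equation}\label{eq:D}
\begin{aligned}
\D={}&\sum_in_i\Big(w_i+c_i-\frac12|v_i|^2-g_i\Big)-\sum_{i,j}p_i\pi_{ij}\cdot v_j
+\frac{\eps^2}2\sum_j\big(S''[Z_{\cdot j}-\pi_{\cdot j}]+\Gamma''[Z_{\cdot j}]\big)\\
&-\sum_ip_i\Big(\sum_j\pi_{ij}\cdot(f_j-P_{jj})+\frac{\sigma^2}2\Delta(\hat H_i-h_i)\Big).
\end{aligned}
\end{equation}
The second line is $O(1)$ near $\hat x$.

A \emph{rule} consists of an index $k$ with $n_k\ne0$ and of constant vectors $z^j\in\R^N$ and $\xi_j\in\R^d$ for $1\le j\le N$. It defines the feedback
\begin{equation}\label{eq:rule}
Z_{ij}=-z_i^j\,\xi_j+\one_{\{i=k\}}\,\chi_j,\qquad
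\chi_j=\frac1{n_k}\Big((n\cdot z^j)\,\xi_j+\sum_lp_l\pi_{lj}\Big).
\end{equation}
The correction $\chi_j$ makes the martingale part of $\hat\Phi$ vanish.

\begin{lem}\label{lem:barrier}
For every sufficiently large $M$ there is a constant $C_M$ with the following property. At each point $(\hat x,w)$ with $\Phi=M$ there is a rule, depending measurably on the point, for which $\D\le-1$ and $|z^j|,|\xi_j|,1/|n_k|\le C_M$.
\end{lem}

\begin{proof}
All quantities are evaluated at $(\hat x,w)$. Vectors that we do not specify are zero. Whenever $\xi_j\ne0$ we will have $z^j_j=1$ and $n\cdot z^j=0$. Thus $\chi_j=O(1/|n_k|)$, $v_j=\xi_j$ for $j\ne k$, and $v_k=\xi_k-\chi_k$. We write $\one_j$ for the $j$th basis vector of $\R^N$.

In Cases 1--3 we suppose that $\overline w\ge w_*$, where $w_*$ is large and independent of $M$. The symbol $o(\cdot)$ refers to $\overline w\to\infty$, uniformly in all other variables. We take $k$ to maximise $y_k$. Then $w_k\ge\overline w-O(1)$, $p_k\ge1/N$ and $q_k=O(1/\overline w)$. Hence $n_k\ge1/(2N)$ and $\chi_j=O(1)$. If only one vector $\xi_j$ is non-zero, \eqref{eq:D} gives
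\[
\D\le\frac12|\xi_j|^2\big(\eps^2S''[z^j]+\eps^2\Gamma''[z^j]-n_j\big)+C_M'(1+|\xi_j|).
\]
In Cases 1 and 2 we make the bracket at most $-\frac14\overline w^{-1/2}$. As $\overline w$ is bounded on $\{\Phi=M\}$, it then suffices to take $\xi_j$ to be a fixed large vector.

\emph{Case 1: $p_j\ge\overline w^{-1/2}$ for some $j\ne k$.} Then $w_j\ge\overline w-O(\log\overline w)$, so $q_j=O(1/\overline w)=o(p_j)$. Take $z^j=\one_j-(n_j/n_k)\one_k$. We have $\Gamma''[z^j]=O(\overline w^{-2})$ and, since $p_j\le p_k$,
\[
\eps^2S''[z^j]\le\frac14\Big(p_j+p_k\frac{n_j^2}{n_k^2}\Big)\le\Big(\frac12+o(1)\Big)p_j .
\]
The bracket is at most $-p_j/4$, as required.

In the next two cases $p_j<\overline w^{-1/2}$ for all $j\ne k$, so $p_k$ and $n_k$ are $1-o(1)$.

\emph{Case 2: $\underline w\le(1-2\delta)\overline w$.} Let $I=\{j:w_j\le(1-\delta)\overline w\}$ and $\omega_I=\sum_{j\in I}\omega_j$. Then $k\notin I$ and $\omega_I\ge1-\vartheta$. For $j\in I$ we have $p_j=O(e^{-\mu\delta\overline w})$, and so $\sum_{j\in I}n_jw_j=-\omega_I/\lambda+o(1)$. Take
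\[
z^k=\one_k+\alpha\sum_{j\in I}w_j\one_j ,
\]
where $\alpha=\lambda/\omega_I+o(1)$ is fixed by $n\cdot z^k=0$. Then $S''[z^k]\le\mu\sum_ip_i(z^k_i-1)^2=o(1)$. Since $z_i^k/w_i=\alpha\one_{\{i\in I\}}+o(1)$,
\[
\Gamma''[z^k]=\frac{\alpha^2}\lambda\,\omega_I\big(1+\beta(1-\omega_I)\big)+o(1)\le\lambda\,\frac{1+\beta\vartheta}{1-\vartheta}+o(1).
\]
By \eqref{eq:param}, the bracket for $j=k$ lies below a negative constant.

\emph{Case 3: $\underline w>(1-2\delta)\overline w$.} Here the other players punish player $k$. For each $j\ne k$ take
\[
z^j=\one_j-\frac{n_j}{n_k}\one_k,\qquad \xi_j=\frac{2\overline w}\ell\,\frac{Q_{kj}}{|Q_{kj}|},
\]
with $\xi_j=0$ if $Q_{kj}=0$. We split \eqref{eq:D} into three parts. First,
\[
\sum_in_i(w_i+c_i)\le\sum_ip_i(w_i+c_i)\le\overline w+O(1).
\]
Second, $p_i$ and $n_i$ are $o(1)$ for $i\ne k$, while $v_k=O(1)$ and all $v_j$ and $g_j$ are $O(\overline w)$. Therefore
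\[
-\sum_in_ig_i-\sum_{i,j}p_i\pi_{ij}\cdot v_j=-\sum_{j\ne k}Q_{kj}\cdot\xi_j+o(\overline w)\le-2\overline w+o(\overline w).
\]
Third, $\Gamma''[Z_{\cdot j}]=O(1)$ because $Z_{ij}/w_i=O(1)$, and
\[
\eps^2S''[z^j]\le\frac14(p_j+2p_j^2+2q_j^2)\le p_j+q_j^2=o(1).
\]
By the Cauchy--Schwarz inequality, the cross terms in $S''$ between $z^j\xi_j$ and the bounded vectors involving $\chi$ and $\pi$ are $o(\overline w)$. The remaining terms of \eqref{eq:D} thus add up to
\[
\frac12\sum_{j\ne k}|\xi_j|^2\big(\eps^2S''[z^j]-n_j\big)+o(\overline w)
\le\frac{2\overline w^2}{\ell^2}\sum_{j}q_j+o(\overline w)
\le\frac{2\overline w}{\lambda\ell^2(1-2\delta)}+o(\overline w).
\]
Adding the three parts and using \eqref{eq:param}, we find for $w_*$ large that
\[
\D\le-\Big(1-\frac2{\lambda\ell^2(1-2\delta)}\Big)\overline w+o(\overline w)\le-1 .
\]

\emph{Case 4: $\overline w<w_*$.} By \eqref{eq:Phi}, $\underline w\to0$ uniformly as $M\to\infty$. Now take $k$ to minimise $w_k$, and all $\xi_j=0$. Since $q_k\ge1/(N\lambda w_k)$, we have $\chi_j=O(w_k)$. Hence $v_i$ and $g_i$ are $O(w_k)$, and the Hessian terms in \eqref{eq:D} are $O(1)$. For large $M$ each quantity $w_i+c_i-\frac12|v_i|^2-g_i$ lies between $\frac12$ and $w_*+O(1)$. It follows that $\D\le-q_k/2+w_*+O(1)\le-1$.

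Breaking ties by the smallest index makes all these choices measurable.
\end{proof}

\subsection{Construction of the equilibria}

\begin{prop}\label{prop:viable}
Let $\mathcal K\subset(0,\infty)^N$ be compact, and suppose that $w\in\mathcal K$ at some bounded stopping time. Under the assumptions of Theorem \ref{thm:folk}, equation \eqref{eq:w} can be continued for all later times with $Z$ and $w$ bounded.
\end{prop}

\begin{proof}
Take $M$ as in Lemma \ref{lem:barrier} and larger than the supremum of $\Phi$ on $\R^{Nd}\times\mathcal K$. Near any point of $\{\Phi=M\}$, the feedback \eqref{eq:rule} and the drift \eqref{eq:D} given by the lemma are bounded Lipschitz functions of $(x,w)$. By \textbf{A}, \textbf{B}, $\mathbf C_\ell$ and \eqref{eq:Phi}, the bounds and the size of the neighbourhood do not depend on the point. So there is a fixed $\varrho>0$ such that $\D\le-\frac12$ on the ball of radius $\varrho$ about each such point.

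While $\Phi(X,w)<M$, use $Z=0$. When $\Phi$ reaches $M$, take the current state as base point and use its rule until $(X,w)$ leaves the ball of radius $\varrho$. During this episode $\hat\Phi$ has no martingale part and decreases strictly from $M$. Since $\Phi\le\hat\Phi$, the episode ends with $\Phi<M$. We then return to $Z=0$ and repeat.

On each piece, \eqref{eq:w} is an equation driven by $X$ with Lipschitz coefficients, so it has a unique solution adapted to $X$. The switching times cannot accumulate at a finite time. Indeed $(X,w)$ is an It\^o process with bounded coefficients, so it would have a limit at that time, whereas each episode moves it by $\varrho$. Thus $w$ is defined for all time, $Z$ is bounded and $\Phi\le M$ throughout.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:folk}]
Let $b_*=K+\max_i\|b_i\|_\infty$ and $w_-=Lb_*+1$. Start every $w_i$ at
\[
w^0=w_-+1+\tfrac12b_*^2+Lb_*+\eps b_*\sqrt{\log(2/\eta)} .
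\]
In a first phase take $Z_{ij}=0$ for $i\ne j$ and
\[
-Z_{ii}=v_i=(b_i+P_{ii})\one_{\{s<\rho_i\}},
\]
where $\rho_i$ is the first time at which $w_i=w_-$. Since $|g_i|\le Lb_*$, the process $w_i$ is increasing after $\rho_i$. End the phase at the time $\rho$ which is the earlier of $T/\tau$ and the first time that $\overline w$ reaches a level $w_+>w^0$. Then $w(\rho)\in[w_-,w_+]^N$, and we continue by Proposition \ref{prop:viable}. By Lemma \ref{lem:char}, the resulting profile is a Nash equilibrium, with $J_i=h_i(x^0)+\tau(w^0+R+1)$. This gives the bound on the cost.

Put $\theta_i=\tau\min(\rho_i,\rho)$, so that $u_i=b_i$ before $\theta_i$ in the original time variable. For $s\le\rho$,
\[
e^{-s}w_i(s)=w^0+\int_0^se^{-s'}\Big(c_i-\frac12|v_i|^2-g_i\Big)ds'-\eps\int_0^se^{-s'}v_i\cdot dB_i .
\]
The last term is a $\PP^u$-martingale with quadratic variation at most $\eps^2b_*^2/2$. The exponential martingale inequality shows that $w_i$ reaches $w_-$ during the first phase with probability at most $\eta/2$. The same formula bounds the upper tail of $\sup_{s\le\rho}\overline w(s)$ independently of $w_+$. We can therefore choose $w_+$ so that $\PP^u(\rho<T/\tau)\le\eta/2$, and then $\PP^u(\theta_i<T)\le\eta$. Finally, $\PP^u$ and $\PP^b$ agree up to the stopping time $\min_i\theta_i$, which gives the total variation bound.
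\end{proof}

\section{Applications}

\subsection{Convex pair potentials}

In the wealth model of \cite{DLR2}, which is the first example in \cite{Barker}, agents interact through an even potential of their difference in wealth. We consider a simplified form with additive noise and constant trading frequency. Let
\begin{equation}\label{eq:pair}
h(x,m)=U(x)+\int_{\R^d}\phi(x-y)\,m(dy),
\end{equation}
where $U$ and $\phi$ have bounded derivatives of orders one to three, and $\phi(z)=\psi(|z|)$ is convex and non-constant. An example is $\phi(z)=L\sqrt{1+|z|^2}$. For bounded Lipschitz $f$, assumptions \textbf{A} and \textbf{B} hold uniformly in $N$ with $L=\sup|D\phi|$.

\begin{cor}\label{cor:pair}
The cost \eqref{eq:pair} satisfies $\mathbf C_\ell$ for every $\ell\in(0,L)$, so Theorem \ref{thm:folk} applies whenever $\sigma^2/\tau<L^2/2$. Along a sequence of games satisfying \textbf{M}, the following hold.
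\begin{itemize}
\item[(i)] If $\tau\to0$ and $\liminf\sigma^2/\tau>L^2/2$, then all Nash equilibria converge to the mean field BRS.
\item[(ii)] If $\sigma^2/\tau<L^2/2$ in each game, then for every bounded Lipschitz field $b(t,x,m)$ there are Nash equilibria with $\mathcal W_1(m^N_t,m_t^b)\to0$ in probability for all $t$.
\end{itemize}
\end{cor}

\begin{proof}
The derivative $\psi'$ is continuous, starts at $0$ and increases to $L$, so $\psi'(r_0)=\ell$ for some $r_0$. Replace $\psi$ on $[0,r_0]$ by its tangent line at $r_0$. The resulting radial function $\tilde\phi$ is convex, and $\tilde\phi-\phi$ is bounded. At each $z$ it has a subgradient $\zeta(z)$ with $\ell\le|\zeta(z)|\le L$: we take the gradient for $z\ne0$ and any fixed vector of length $\ell$ at $z=0$. Then $\mathbf C_\ell$ holds with
\[
H_i=U(x_i)+\frac1{N-1}\sum_{j\ne i}\tilde\phi(x_i-x_j),\qquad
Q_{ij}=-\frac{\zeta(x_i-x_j)}{N-1}\ \ (j\ne i),\qquad Q_{ii}=DU(x_i)-\sum_{j\ne i}Q_{ij}.
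\]
Part (i) is Corollary \ref{cor:mf}. For (ii), apply Theorem \ref{thm:folk} with $b_i=b(t,X_i,m_{-i})$, $T=N$ and $\eta=N^{-2}$.
\end{proof}

\subsection{A common externality and convergence to the MFG}

Now keep $\sigma$ and $\tau$ fixed. Let $d=1$, $f=0$ and
\begin{equation}\label{eq:linear}
h(x,m)=L\int_\R y\,m(dy).
\end{equation}
One may think of $X_j$ as a stock of pollution that harms everyone except player $j$. In the MFG an agent's position does not enter that agent's cost. The only MFG equilibrium therefore has zero control, which is also the BRS.

\begin{cor}\label{cor:linear}
Consider the cost \eqref{eq:linear}. If $\sigma^2/\tau>L^2/2$, then $u=0$ is the only Nash equilibrium for all large $N$. If $\sigma^2/\tau<L^2/2$ and $\mathcal W_1(m_0^N,m_0)\to0$, then every flow $m^b$ with $b$ bounded and Lipschitz is a limit of Nash equilibria.
\end{cor}

\begin{proof}
Here $P_{ii}=0$, $P_{ij}=L/(N-1)$ and $r_i=0$. The first claim follows from the last assertion of Theorem \ref{thm:brs}. Assumption $\mathbf C_L$ holds with $H_i=h_i$, and the second claim follows as in Corollary \ref{cor:pair}.
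\end{proof}

\subsection{Feedback strategies}

The equilibria of Section 3 use memory, while \cite{DHL,Barker} work with feedback controls. We show that the top arrow of figure \ref{fig:square} can fail for these too. The instability used below is a viscous form of the loss of hyperbolicity of Nash systems studied by Bressan and Shen \cite{BS}.

\begin{prop}\label{prop:markov}
Consider \eqref{eq:linear} with $N=2$ and $L=1$. There are numbers $\eps^2$, arbitrarily close to $1/4$, for which the following holds with some $c>0$ and some periodic $F\in C^2(\R)$. Whenever $\sigma^2=\eps^2\tau$, the feedbacks
\[
u_1=-F'\Big(\frac{X_1-X_2}\tau\Big),\qquad u_2=-F'\Big(\frac{X_2-X_1}\tau\Big)
\]
form a Nash equilibrium. As $\tau\to0$, $X_i(t)\to x_i^0-ct$ in probability, although the BRS is zero.
\end{prop}

\begin{proof}
Put $z=(X_1-X_2)/\tau$, $W_1=F(z)$ and $W_2=F(-z)$. Then $Z_{ii}=-u_i$. By It\^o's formula, both equations \eqref{eq:W} hold if
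\begin{equation}\label{eq:ODE}
\eps^2F''(z)-F(z)-F'(-z)=\frac12F'(z)^2-F'(z)F'(-z).
\end{equation}
We look for solutions of period $\pi$. The left-hand side defines a Fredholm operator $\mathcal A_\eps:C^2\to C^0$ of index zero. It is diagonal in the orthogonal basis $F_k=\cos kz-\sin kz$, $k\in2\mathbb Z$, with eigenvalues $k-1-\eps^2k^2$. At $\eps^2=1/4$ these equal $-(k/2-1)^2$. So the kernel is spanned by $F_2$, the range has codimension one, and $\partial_{\eps^2}\mathcal A_\eps F_2=-4F_2$ is not in the range. These are the hypotheses of the Crandall--Rabinowitz theorem \cite{CRab}. It provides solutions of \eqref{eq:ODE} with $F=\alpha F_2+o(\alpha)$ in $C^2$ and $\eps^2\to1/4$ as $\alpha\to0$. Each gives an equilibrium by Lemma \ref{lem:char}.

In the time $s$, the process $z$ modulo $\pi$ has generator $\eps^2\partial_z^2-(F'(z)-F'(-z))\partial_z$. Its invariant density is even and proportional to
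\[
\exp\big(-(F(z)+F(-z))/\eps^2\big)=1-8\alpha\cos2z+o(\alpha).
\]
The function $-F'=2\alpha(\sin2z+\cos2z)+o(\alpha)$ has zero Lebesgue mean. Its invariant mean is therefore $-c$, where $c=8\alpha^2+o(\alpha^2)$, and the same is true of $u_2$. Fix a small $\alpha\ne0$. Since
\[
X_i(t)=x_i^0+\tau\int_0^{t/\tau}u_i\,ds+\sigma B_i(t),
\]
the ergodic theorem on the circle, which is uniform in the starting point, gives the limit.
\end{proof}

\section{Conclusion and future perspectives}

For discounted games with quadratic control cost and smooth Lipschitz interactions, we have shown that the ratio $\sigma^2/\tau$ decides whether a short horizon leads to the BRS. When it stays a fixed amount above $L^2/2$, the BRS approximates every closed-loop equilibrium of a large population, with an error of order $\tau$. When it is below $L^2/2$ and the interaction is a convex radial potential, Nash equilibrium places essentially no restriction on behaviour over a finite time. For such costs, the limits of vanishing noise and vanishing horizon cannot be exchanged.

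Several cases remain open. We have not treated $\sigma^2/\tau=L^2/2$, or small populations just above that value. Theorem \ref{thm:folk} relies on threats that need high speeds and unbounded costs, so it does not cover a compact state space or a speed limit fixed in advance. A planning window with a known end date is also a different problem. Finally, it would be interesting to know how much of Theorem \ref{thm:folk} survives for feedback strategies, and what replaces the threshold for the multiplicative noise of the full wealth model.

\appendix

\section*{Appendix}

\section{Existence of an equilibrium above the threshold}

We show that a stationary feedback equilibrium exists when $\eps^2>L^2/2$. Elliptic Nash systems with this quadratic structure were studied by Bensoussan and Frehse \cite{BeFr}. Proposition \ref{prop:bound} allows a short direct proof on the whole space. We use the variable $x/\tau$ and write $D_j$ for the gradient in its $j$th block.

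Let $\Pi_n$ be the projection onto the closed ball of radius $n$ in $\R^d$. Consider the system
\begin{equation}\label{eq:trunc}
\frac{\eps^2}2\Delta W_i+\sum_j(f_j-P_{jj}+v_j)\cdot D_jW_i=W_i-\frac12|v_i|^2-g_i-r_i,\qquad v_j=-\Pi_nD_jW_j .
\end{equation}
For a given continuous $v$ with $|v_j|\le n$, the first equation is linear and has a unique bounded solution. Interior elliptic estimates bound it in $C^{1,1/2}(\R^{Nd})$, uniformly in $v$. The map $v\mapsto(-\Pi_nD_jW_j)_j$ is therefore compact and continuous for locally uniform convergence. The Schauder--Tychonoff theorem gives a solution $W^n$ of \eqref{eq:trunc}, which is $C^2$ by elliptic regularity. Along the corresponding trajectories \eqref{eq:W} holds with $|Z_{ii}|\ge|v_i|$. Applying Proposition \ref{prop:bound} from every initial point shows that $W^n$ is bounded independently of $n$.

Let $G_n=\sup|DW^n|$. If $G_n\le n$ for some $n$, the projection is inactive and Lemma \ref{lem:char} gives an equilibrium. Suppose instead that $G_n>n$ for all $n$. Choose $x^n$ with $|DW^n(x^n)|\ge G_n/2$, and consider the functions $y\mapsto W^n(x^n+y/G_n)$. They, their gradients and their Laplacians are uniformly bounded. Along a subsequence $n/G_n\to\varrho\in[0,1]$, and they converge in $C^1_{\mathrm{loc}}$ to a bounded, Lipschitz, non-constant function $W$ with
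\[
\frac{\eps^2}2\Delta W_i+\sum_jv_j\cdot D_jW_i+\frac12|v_i|^2=0,\qquad v_j=-\Pi_\varrho D_jW_j .
\]
Again $W\in C^2$. Let $dY=v(Y)\,ds+\eps\,dB$ with $Y(0)=y$. Then $W_i(Y)+\frac12\int_0^s|v_i|^2$ is a martingale. Hence $\E\int_0^\infty|v|^2<\infty$, and $W_i(Y(s))$ converges almost surely.

The law of $Y$ on $[0,\infty)$ thus has finite entropy relative to that of $y+\eps B$, so it is absolutely continuous with respect to it. The tail $\sigma$-field of Brownian motion is trivial, so the limit of $W_i(Y(s))$ is a constant. This constant equals
\[
W_i(y)-\frac12\,\E\int_0^\infty|v_i|^2\,ds .
\]
On the other hand, $|DW_i|\ge|v_i|$ makes $\exp(W_i(Y)/\eps^2)$ a bounded submartingale, so the constant is at least $W_i(y)$. It follows that $v_i(y)=0$ for every $i$ and $y$. Then $W$ is bounded and harmonic, hence constant, which is a contradiction. \qed

\end{document}
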